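# Concepts of Unrelated Concepts: Cascaded Sparse Autoencoders Can Be Exact on Optimally Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascaded sparse autoencoders (SAEs), such as SAE++, fit a second SAE to the decoder columns of a first one and read its atoms as groups of related concepts. We ask whether a perfect fit forces any two first-level atoms to be similar, and show that it does not. For every compression ratio and every $\varepsilon>0$, we construct unions of mutually unbiased bases of $\mathbb R^d$ that are reconstructed exactly from $d^{\varepsilon}$ parents per atom, by a code matrix of bounded norm. Orthonormal parents would require sparsity $\Omega(\sqrt d)$. Conversely, with bounded norm and sparsity $d^{o(1)}$, the second level asymptotically does no better than memorizing individual atoms. For two parents per atom, the setting of SAE++, the least coherence compatible with codes of $\ell_1$ norm $R$ is $(1+o(1))/R^2$.

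## 1 Introduction

An SAE describes model activations through a dictionary of concept directions. Zhao et al. [1] add a level to this description. Their architecture, SAE++, writes each of $N$ Level-1 directions (*children*) as a sparse combination of $n<N$ Level-2 directions (*parents*). They use $N=2n$ and two parents per child, and they evaluate a parent by the similarity of its children.

The Level-2 loss, however, measures reconstruction rather than similarity. This raises a question: **how close to orthogonal can the children be if Level 2 reconstructs all of them exactly?**

One might expect shared parents to force correlations. With one parent per child, two children must be parallel. With $k$ orthonormal parents per child, some pair has correlation $\Omega(1/k)$. We show that this expectation fails badly for general parents.

**The main idea** is to place parents at the vertices of a subgraph of a hypercube, and children on its edges. Only parallel edges threaten to be correlated, and these can be kept far apart. A sparse change of basis along each edge then accumulates to a fully spread change of basis between any two parallel edges.

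The contributions are:

- **Exact hierarchies at the Welch bound.** Dictionaries of asymptotically optimal coherence admit exact cascades with sparsity $d^{O(1/\log\log d)}$, computed by a standard TopK encoder.
- **A converse.** At this coherence and with bounded codes, sparsity $d^{\varepsilon}$ can give zero error, while sparsity $d^{o(1)}$ cannot improve on memorization.
- **A sharp law for two parents.** The optimal coherence is asymptotic to $R^{-2}$ for every compression ratio. Coherence $\mu$ requires width $\exp(\Omega(1/\mu))$, and width $\exp(\mu^{-O(\log(1/\mu))})$ suffices.

## 2 Related Work

**SAEs on Decoder Columns.** Meta-SAEs [2] decompose a frozen decoder. Levinson [3] trains both levels and penalizes a good second-level fit, whereas SAE++ rewards it. OrtSAE [4] penalizes pairwise similarity directly. The underlying factorization is the double-sparsity model [5]. These works propose training methods, while we study how far sparse reconstructability and pairwise similarity constrain each other.

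**Sparse Incoherent Matrices.** The closest result is due to Nelson and Nguyễn [6, Lemma 8]. A matrix with $N$ unit columns, coherence $\mu$, and fewer than $N/(20\ln(1/2\mu))$ rows needs column sparsity $1/(4\mu)$. Steiner equiangular tight frames [7] attain this order. This is the case of orthonormal parents. In contrast, we obtain sparsity $\mu^{-o(1)}$ with parents that are pairwise almost orthogonal.

**Sparse Factorizations.** Generic children need sparsity proportional to $d$, by a dimension count [8]. Structured examples arise from linear data structures. In particular, the thin-matrix-product data structure of Alman and Vassilevska Williams (2026, cited from memory and not used here) applies to product dictionaries whose width is a large power of $d$. Their coherence is necessarily far above the optimal order $n^{-1/2}$, which our construction attains with $N=O(d)$.

**Tools.** The hypercube geometry of homology covers comes from [9, 10], the exponential kernel from Haagerup [11], and quadratic-phase unbiased bases from work such as [12]. Our width reduction adapts the short code [13]. The averaging over magnitude scales in the converse was suggested by the logarithmic cutoffs of Kalton and Peck [14].

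## 3 Methodology

### 3.1 Preliminary: Cascades and Coherence

A *cascade of sparsity $k$* consists of children $W\in\mathbb R^{d\times N}$, parents $U\in\mathbb R^{d\times n}$, and codes $F\in\mathbb R^{n\times N}$. The columns $w_e$ and $u_i$ are unit vectors, and every column $f_e$ has at most $k$ nonzero entries. The Level-2 bias is zero. Define

$$
\mathrm{err}=\frac{\|W-UF\|_F}{\sqrt N},\qquad
\mu=\mu(W)=\max_{e\ne e'}|\langle w_e,w_{e'}\rangle| .
$$

The cascade is *exact* if $\mathrm{err}=0$. Its *ratio* is $N/n$, and its *gain* is

$$
\min\{\|F\|_{\rm op},\ \max_e\|f_e\|_1\}.
$$

**Two Baselines.** Welch's bound [15] gives $\mu^2\ge(1-d/N)/d$. For an exact cascade it also gives $\mu^2\ge(1-n/N)/n$, since $W$ has rank at most $n$. *Memorization* copies $n$ children and ignores the rest. It has sparsity 1, gain 1 and error $\sqrt{1-n/N}$.

Orthonormal bases of $\mathbb R^d$ are *mutually unbiased* if vectors from different bases always have inner product $\pm d^{-1/2}$.

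### 3.2 From High-Girth Graphs to Cascades

**The Cover.** Let $H$ be a connected $\Delta$-regular graph with girth at least $g$ and edges $1,\dots,D$. Orient its edges and fix a root $b_0$. Identify edge sets with vectors $x\in\mathbb F_2^D$, and let $\partial x$ be the mod-2 sum of their endpoints. We say that $x$ *lies over* the vertex $b$ if $\partial x=b_0+b$.

The graph $G$ has all such $x$ as vertices. If $x$ lies over $b$, it is joined to $x+\mathbf e_j$ for every edge $j$ at $b$. Thus $G$ is $\Delta$-regular. Each of its edges has a unique label $(j,x)$, where $x$ is the endpoint over the tail of $j$. For distinct edges $(j,x)$ and $(j,x')$, the nonempty set $x+x'$ has even degrees and so contains a cycle. Hence

$$
|x+x'|\ge g. \tag{1}
$$

**The Bases.** Let $q$ be a power of two and $d=q^{2g}$. View $\mathbb R^d$ as the functions on $\mathbb F_q^g\times\mathbb F_q^g$, with the averaged inner product. For $A\in\mathbb F_q^{g\times g}$ and $\xi=(\alpha,\beta)\in\mathbb F_q^g\times\mathbb F_q^g$, put

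$$
\varphi_{A,\xi}(s,t)=(-1)^{\operatorname{Tr}(s^\top At+\alpha^\top s+\beta^\top t)},
$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

**The Two Levels.** Lemma B.3 provides rank-one matrices $A_j$ and further matrices $S_j$. Write $A(x)=\sum_jx_jA_j$. The children and the unnormalized parents are

$$
w_{(j,x),\xi}=\varphi_{S_j+A(x),\,\xi},\qquad
\tilde u_{x,\xi}=\sum_{j=1}^D(-1)^{x_j}\varphi_{S_j+A(x),\,\xi}. \tag{2}
$$

### 3.3 Discussion and Insight: Parents Can Cancel

Crossing edge $j$ flips one sign in the sum defining a parent. Subtracting across that edge therefore cancels every term except the child. The crossing also changes $A(x)$ by rank one, so the subtraction uses $q^2$ parents from the far endpoint.

By (1), two parallel edges differ by at least $g$ rank-one changes. Their children therefore have correlation only $q^{-g}$. Increasing the girth lowers the coherence without increasing the sparsity.

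## 4 Theoretical Analysis

This section states the construction, its converse, and the results for two parents. **Appendix B contains the proofs.**

### 4.1 Why Exact Reconstruction Does Not Force Similarity

For comparison, we first extend the bound of [6] to every ratio above one.

**Proposition 4.1 (Orthonormal Parents).** *An exact cascade with orthonormal parents satisfies $k\mu\ge1-n/N$.*

**Theorem 4.2 (Exact Cascades over Mutually Unbiased Bases).** *Let $\rho\ge2$ and $g\ge3$ be integers, and put $\Delta=2\rho$. Let $q\ge8^{\Delta^g}$ be a power of two, and put $d=q^{2g}$. There is an exact cascade in $\mathbb R^d$ of ratio $\rho$ such that:*

1. *The children form $M$ mutually unbiased bases, with $g\le M\le4^{\Delta^g}$. In particular, $\mu=d^{-1/2}$.*
2. *The sparsity is $k=d^{1/g}+1$, and $\|F\|_{\rm op}\le\Delta^{(g+1)/2}$.*
3. *The parents have coherence at most $4/q$.*
4. *A one-layer ReLU-TopK SAE with decoder atoms $\pm u_i$ and $k$ active latents reconstructs every child exactly.*

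For fixed $\rho$ and $g$, both the gain and $N/d$ stay bounded as $d\to\infty$, and $\mu=O(n^{-1/2})$. Alternatively, take $q=8^{\Delta^g}$ and let $g\to\infty$. Then

$$
k=d^{O(1/\log\log d)},\qquad N=d^{1+o(1)},\qquad \|F\|_{\rm op}=O(\sqrt{\log d}),
$$

and $\mu$ is within a factor $1+o(1)$ of Welch's bound. Item 4 doubles the number of parents, so $\rho=4$ gives the ratio used in SAE++.

**Consequence for Evaluation.** The Hierarchical Mono-Semanticity score of [1] averages cosines between the semantic vectors of siblings. If those vectors have the same cosines as the decoder columns, every score is at most $d^{-1/2}$, under every rule for assigning parents. The Level-2 reconstruction error is nevertheless zero.

### 4.2 When Level 2 Can Only Match Memorization

**Theorem 4.3 (Memorization Bound).** *Consider a cascade with $n\le N$, sparsity $k$, and gain at most $\Gamma$, where $\Gamma\ge1$. If $J$ is a positive integer and $\mu\le\frac12(20kJ)^{-2J}$, then*

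$$
\mathrm{err}\ge\sqrt{1-n/N}-\frac{2\Gamma}{J}.
$$

*If all codes have $\ell_1$ norm at most $\Gamma$ and $\mu\le\frac12(20J^3)^{-2J}$, the bound holds at every sparsity with $3\Gamma/J$ in place of $2\Gamma/J$.*

Fix a ratio above one and a bound on the gain, and let $\mu\to0$. Sparsity $\mu^{-o(1)}$ then gives at least the memorization error, up to $o(1)$. So the polynomial sparsity in Theorem 4.2 is necessary at bounded gain.

The second statement covers the $\ell_1$-penalized objective of [1]. With penalty weight $\lambda$, any code that is no worse than the zero code has $\ell_1$ norm at most $1/\lambda$. For such codes, beating memorization by a fixed margin does certify a correlated pair of children, with a bound independent of dimension and width.

### 4.3 A Sharp Law for Two Parents

**Theorem 4.4 (Coherence versus Code Size).** *Fix $\rho>1$. Let $\mu^*(R)$ be the infimum of $\mu$ over exact cascades of sparsity 2 and ratio at least $\rho$ whose codes have $\ell_1$ norm at most $R$. Dimension and width are unrestricted. As $R\to\infty$,*

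$$
\Big(1-O_\rho\big(\sqrt{\log R}/R\big)\Big)\frac1{R^2}\ \le\ \mu^*(R)\ \le\ \frac1{R^2}.
$$

*The upper bound holds for every $R>\sqrt2$. It is achieved with nonnegative codes computed by the tied encoder $\mathrm{Top2}(\mathrm{ReLU}(\frac{R^2}2U^\top w))$.*

Thus even two parents per child force no fixed amount of similarity. Unlike in Theorem 4.2, however, small coherence now requires exponential width.

**Theorem 4.5 (Coherence versus Width).** *Fix $\rho>1$. Let $n^*(\mu)$ be the fewest parents in an exact cascade of sparsity 2, ratio at least $\rho$, and coherence at most $\mu$. As $\mu\to0$,*

$$
\rho^{\,1/(4\mu)-2}\ \le\ n^*(\mu)\ \le\ \exp\!\big(\mu^{-O_\rho(\log(1/\mu))}\big).
$$

## 5 Conclusion

An exact sparse hierarchy can exist over children that are asymptotically as dissimilar as their dimension allows. Level-2 reconstruction becomes evidence of similarity when the codes are also small. For two parents per child, the asymptotically optimal guarantee is a correlation of $R^{-2}$. This suggests reporting code norms, and the margin over memorization, alongside the Level-2 loss.

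## A Limitations

**Scope.** The constructions are far larger than trained SAEs. They show what a reconstruction loss can certify, and make no claim about what training finds.

**Remaining gaps.** At fixed ratio and large gain $\Gamma$, the best exponent $\varepsilon$ in $k=\mu^{-\varepsilon}$ lies between $\Omega(1/\Gamma)$ and $O(1/\log\Gamma)$. We do not determine it, nor do we close the gap in Theorem 4.5.

**The gain hypothesis.** Removing it from Theorem 4.3 would prove a superlinear lower bound on linear circuits for the Walsh–Hadamard transform, which to our knowledge is open.

To see this, suppose the transform of order $d$ has a fan-in-two circuit with $s=O(d)$ gates. Represent each node by its linear form, and at each gate add $\eta$ times a new orthonormal vector. Take the $d+s$ normalized nodes as parents. Take the inputs, the normalized outputs and the $s$ new vectors as children. This cascade is exact, with sparsity 3 and ratio $1+\Omega(1)$. Its coherence tends to $d^{-1/2}$ as $\eta\to0$.

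## B Theoretical Analysis

### B.1 Auxiliary Lemmas

By Gershgorin's theorem, the Gram matrix of any $s$ children has its eigenvalues within $(s-1)\mu$ of 1. The first lemma is a standard consequence.

**Lemma B.1 (Bessel-Type Inequality).** *Every unit vector $u$ satisfies $\sum_e(\langle u,w_e\rangle^2-\mu)_+\le1$.*

*Proof.* If $s$ terms are positive, the corresponding squared inner products sum to at most $1+s\mu$. ∎

*Proof of Proposition 4.1.* Here $F=U^\top W$ and $\|F\|_F^2=N$. There are at most $kN$ nonzero entries. Applying Lemma B.1 to each row gives $N\le kN\mu+n$. ∎

**Lemma B.2 (Rank Controls Spreading).** *If $A+A'$ has rank $r$, then $\langle\varphi_{A,\xi},\varphi_{A',\xi'}\rangle\in\{0,\pm q^{-r}\}$. Each family $\{\varphi_{A,\xi}\}_\xi$ is an orthonormal basis. For fixed $\xi$, exactly $q^{2r}$ of these inner products are nonzero.*

*Proof.* Averaging over $s$ leaves

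$$
\mathbb E_t\ \mathbf 1[(A+A')t=\alpha+\alpha']\,(-1)^{\operatorname{Tr}((\beta+\beta')^\top t)}.
$$

The indicated set is empty or an affine subspace of density $q^{-r}$. On such a subspace, a character is constant or has mean zero. For $A=A'$ the expression equals $\mathbf 1[\xi=\xi']$. The count follows from Parseval's identity. ∎

**Lemma B.3 (Choice of Matrices).** *Let $D\ge g\ge3$ and $q\ge8^D$. There are $A_j,S_j\in\mathbb F_q^{g\times g}$ such that, for all $z\in\mathbb F_2^D$:*

*(a) $\operatorname{rank}A(z)=\min\{|z|,g\}$;*

*(b) $S_j+S_{j'}+A(z)$ is invertible whenever $j\ne j'$.*

*Proof.* Put $A_j=a_jb_j^\top$, and treat the entries of $a_j,b_j,S_j$ as variables. For $|z|\ge g$, the polynomial $\det A(z)$ is nonzero: set $g$ summands to the diagonal matrix units and the others to zero. Each determinant in (b) is also a nonzero polynomial: set $S_j=I$ and everything else to zero.

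There are at most $D^22^D$ of these polynomials, each of degree at most $2g$. Their product has degree at most $2D^32^D<8^D\le q$, so it is nonzero at some point over $\mathbb F_q$. This gives (b), and (a) for $|z|\ge g$. For smaller $z$, extend it to a set of size $g$ and use subadditivity of rank. ∎

### B.2 Full Proof of Theorem 4.2

Erdős and Sachs [16] give a $\Delta$-regular graph of girth at least $g$ on at most $4\sum_{t=1}^{g-2}(\Delta-1)^t$ vertices. Let $H$ be one of its components, so that $g\le D\le4\Delta^{g-1}\le\Delta^g$. Use the construction (2) with the matrices of Lemma B.3.

**Children.** Each edge of $G$ carries an orthonormal basis. For distinct edges $(j,x)$ and $(j',x')$, the two matrices differ by $S_j+S_{j'}+A(x+x')$. This is invertible by (b) if $j\ne j'$, and by (1) and (a) if $j=j'$. By Lemma B.2, the bases are mutually unbiased.

Their number is $M=|E(G)|=\rho|V(G)|$, and $D\le M\le D2^D\le4^D$. There are $N=Md$ children and $n=|V(G)|d$ parents.

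**Parents.** Let $\nu_x=\|\tilde u_{x,\xi}\|$. We have the pointwise factorization

$$
\tilde u_{x,\xi}=p_x\,\varphi_{A(x),\xi},\qquad p_x=\sum_j(-1)^{x_j}\varphi_{S_j,0},
$$

so $\nu_x$ does not depend on $\xi$. By (b), $|\nu_x^2-D|\le D^2q^{-g}\le1$. Hence $D/2\le\nu_x^2\le2D$. Put $u_{x,\xi}=\tilde u_{x,\xi}/\nu_x$.

Expand the inner product of two distinct unnormalized parents using (2). By (a) and Lemma B.2, each of the $D$ terms with $j=j'$ has modulus at most $1/q$. By (b), the others total at most $D^2q^{-g}\le D/q$. After normalization the coherence is at most $4/q$.

**Exactness.** Let $y=x+\mathbf e_j$. Then $p_x-p_y=2(-1)^{x_j}\varphi_{S_j,0}$. Multiply by $\varphi_{A(x),\xi}$, and in the term containing $p_y$ expand this function in the basis $\{\varphi_{A(y),\zeta}\}_\zeta$. This gives

$$
w_{(j,x),\xi}=\frac{(-1)^{x_j}}2\Big(\nu_xu_{x,\xi}-\nu_y\sum_\zeta\langle\varphi_{A(x),\xi},\varphi_{A(y),\zeta}\rangle\,u_{y,\zeta}\Big). \tag{3}
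$$

Since $A(x)+A(y)=A_j$ has rank one, exactly $q^2$ of the inner products are nonzero, and each equals $\pm1/q$. Thus $k=q^2+1=d^{1/g}+1$.

**Gain.** Partition $F$ into $d\times d$ blocks indexed by the vertices and edges of $G$. By (3), each nonzero block is an orthogonal matrix times a scalar of modulus at most $\sqrt{2D}/2$. There are $\Delta$ such blocks per block row and two per block column. The Schur test gives

$$
\|F\|_{\rm op}\le\tfrac12\sqrt{2D}\sqrt{2\Delta}\le\Delta^{(g+1)/2}.
$$

**Encoder.** Row $i$ of $F$ has support $\Omega$ of size at most $\Delta q^2$, and $\ell_1$ norm at most $\Delta q\sqrt{2D}/2$. Since $\mu|\Omega|\le\Delta/q<1/4$, the Gram matrix of the children in $\Omega$ has an inverse of $\ell_1\to\ell_1$ norm at most 2.

So there is $v_i=\sum_{e\in\Omega}c_ew_e$ with $\|c\|_1\le\Delta q\sqrt{2D}$ and $\langle v_i,w_e\rangle=F_{ie}$ for all $e\in\Omega$. For $e\notin\Omega$,

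$$
|\langle v_i,w_e\rangle|\le\mu\|c\|_1\le\frac{\Delta\sqrt{2D}}{q^2}<\frac{\sqrt{2D}}{4q}.
$$

Every nonzero entry of $F$ has modulus at least $\sqrt{2D}/(4q)$. With encoder rows $\pm v_i$, ReLU followed by TopK therefore retains exactly the $k$ values $|F_{ie}|$, each on the correctly signed atom. ∎

### B.3 Full Proof of Theorem 4.3

We may assume $\mathrm{err}\le1$. Put $T=20kJ$, $E=W-UF$ and $B=U^\top W$. For $0\le j\le J$, let $B_j$ retain the entries of $B$ of modulus greater than $T^{-j}$. In particular, $B_0=0$.

**Mass across scales.** Each entry $b$ retained in $B_J$ has $b^2>2\mu$, so $b^2\le2(b^2-\mu)$. By Lemma B.1, each row of $B_J$ has squared norm at most 2. Each row of $B_j$ therefore has at most $2T^{2j}$ nonzero entries.

The matrices $C_j=B_j-B_{j-1}$ have disjoint supports, and

$$
\sum_{j=1}^J\|F^\top C_j\|_F^2\le2\Gamma^2N. \tag{4}
$$

This is immediate if $\|F\|_{\rm op}\le\Gamma$. If instead every $\|f_e\|_1\le\Gamma$, Cauchy–Schwarz bounds the squared norm of row $e$ of $F^\top C_j$ by $\Gamma\sum_i|F_{ie}|\,\|(C_j)_{i,\cdot}\|^2$. Summing over $j$ gives at most $2\Gamma^2$.

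**Sparse patterns.** For $1\le j\le J+1$, let $P_j$ consist of the pairs $(e,e')$ such that $e=e'$ or $F_{ie}(B_{j-1})_{ie'}\ne0$ for some $i$. These patterns increase with $j$. Each row of $P_j$ has at most $s_j=3kT^{2j-2}$ positions.

For $j\le J$, write $I-F^\top B_j=X_j+Y_j$, where $X_j$ is the restriction to $P_j$. Then $Y_j$ is the restriction of $-F^\top C_j$ to $P_{j+1}\setminus P_j$. These supports are disjoint, so (4) gives

$$
\Big\|\sum_jY_j\Big\|_F\le\Gamma\sqrt{2N}.
$$

**The part inside the pattern.** Since $W^\top W=F^\top B+E^\top W$,

$$
I-F^\top B_j=(I-W^\top W)+F^\top(B-B_j)+E^\top W.
$$

Every code has $\ell_1$ norm at most $\Gamma\sqrt k$. The first two terms together thus have entries of modulus at most $2\Gamma\sqrt k\,T^{-j}$. On $P_j$ their Frobenius norm is at most

$$
\sqrt{Ns_j}\cdot2\Gamma\sqrt k\,T^{-j}\le\frac{\Gamma\sqrt N}{5J}.
$$

By the Gershgorin bound, applied row by row, the third term has Frobenius norm at most $\sqrt{1+\mu s_j}\,\|E\|_F$ on $P_j$. Also $\mu s_j\le1/(200J)$. Hence $\|X_j\|_F\le\sqrt N\,(\mathrm{err}+\Gamma/(4J))$.

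**Rank.** The matrix $Z=\frac1JF^\top\sum_{j=1}^JB_j$ has rank at most $n$. Consequently,

$$
\sqrt{N-n}\le\|I-Z\|_F\le\sqrt N\Big(\mathrm{err}+\frac\Gamma{4J}+\frac{\sqrt2\,\Gamma}J\Big).
$$

This proves the first claim.

For the second, use Maurey's sampling argument. For each nonzero code $f_e$, draw $J^2$ independent indices with probabilities $|F_{ie}|/\|f_e\|_1$. Average the vectors $\|f_e\|_1\operatorname{sign}(F_{ie})u_i$. The average has mean $Uf_e$ and mean squared deviation at most $\Gamma^2/J^2$.

Some outcome therefore gives a $J^2$-sparse code of $\ell_1$ norm at most $\Gamma$ that changes the reconstruction by at most $\Gamma/J$. Apply the first claim with $k=J^2$. ∎

### B.4 Full Proof of Theorem 4.4

View an exact cascade of sparsity 2 as a multigraph. Parents are vertices and children are edges, with a loop for each 1-sparse code. If the ratio is at least $\rho$, choose a minimal nonempty vertex set $V$ spanning at least $\rho|V|$ edges. Call the induced multigraph the *core*.

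**Lemma B.4 (Growth of the Core).** *If $\ell\ge0$ is an integer and $(4\ell+1)\mu<1$, every ball of radius $\ell$ in the core has at least $\rho^\ell$ vertices.*

*Proof.* By minimality, every nonempty $X\subseteq V$ meets at least $\rho|X|$ core edges.

Any set of at most $4\ell+2$ children is linearly independent. Suppose a ball $X_r$ of radius $r\le\ell$ spans more than $|X_r|$ edges. Then two of them lie outside its breadth-first tree. Add the tree paths from their endpoints to the center. The resulting subgraph has at most $4\ell+2$ edges, and more edges than vertices. Its children are therefore dependent, a contradiction.

All edges meeting $X_r$ lie inside $X_{r+1}$. Thus $|X_{r+1}|\ge\rho|X_r|$ for $r<\ell$. ∎

**Lower bound.** Assume $\mu<R^{-2}$, and put $\ell=\lceil\log_\rho(R^3/(\rho-1))\rceil$. For large $R$ we have $(4\ell+1)\mu\le1/2$.

Choose a maximal set of centers in the core at pairwise distances greater than $2\ell$. Breadth-first search from all centers partitions $V$ into trees of depth at most $2\ell$. Each tree contains the radius-$\ell$ ball around its center, so it has at least $\rho^\ell$ vertices.

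Since $1=\sum_iF_{ie}\langle u_i,w_e\rangle$, every child has an endpoint $i$ with $|\langle u_i,w_e\rangle|\ge1/R$. Assign each core child to one such endpoint. Some tree, with vertex set $X$, receives at least $\rho|X|$ children. At least $(\rho-1)|X|\ge R^3$ of them are not edges of that tree.

Propagating along the tree, choose nonzero scalars $\alpha_i$ such that $\alpha_iu_i-\alpha_{i'}u_{i'}$ is a multiple of $w_e$ for every tree edge $e=ii'$. Let $o\in X$ minimize $|\alpha_o|$. For each $i\in X$, telescoping gives

$$
u_i-\frac{\alpha_o}{\alpha_i}u_o=\sum_sc_sw_s,
$$

where the sum runs over at most $4\ell$ tree edges. The left side has norm at most 2, and the Gram matrix on the right has least eigenvalue at least $1/2$. Hence $\|c\|_2^2\le8$ and $\|c\|_1\le6\sqrt\ell$.

Pair this identity with a non-tree child $w_e$ assigned to $i$. Since $|\alpha_o/\alpha_i|\le1$,

$$
|\langle u_o,w_e\rangle|\ge R^{-1}-6\sqrt\ell\,R^{-2}.
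$$

This holds for at least $R^3$ children and the single parent $u_o$. For large $R$, Lemma B.1 now yields

$$
\mu\ge\big(R^{-1}-6\sqrt\ell\,R^{-2}\big)^2-R^{-3}\ge\frac1{R^2}\Big(1-\frac{12\sqrt\ell+1}R\Big).
$$

**Upper bound.** Put $\gamma=1-2/R^2$, and choose $g\ge3$ with $\gamma^{g-1}\le R^{-2}$. Take the cover $G$ with degree $\Delta\ge\max\{4,2\rho\}$.

Choose unit vectors $v_0,v_1\in\mathbb R^2$ with inner product $\gamma$. Then $\eta=\frac R2(v_0-v_1)$ is a unit vector, and $\langle\eta,v_b\rangle=(-1)^b/R$. Define

$$
u_x=(-1)^{|x|}\bigotimes_{j=1}^Dv_{x_j},\qquad w_{(j,x)}=\frac R2\,(u_x+u_{x+\mathbf e_j}).
$$

Up to sign, $w_{(j,x)}$ is the same tensor product with factor $j$ replaced by $\eta$. Children with different $j$ therefore have correlation at most $R^{-2}$. By (1), distinct children with the same $j$ have correlation at most $\gamma^{g-1}\le R^{-2}$.

Finally, $\langle u_y,w_{(j,x)}\rangle$ equals $1/R$ at the two endpoints and has modulus at most $\gamma/R$ elsewhere. The tied encoder thus returns the two coefficients $R/2$. ∎

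### B.5 Full Proof of Theorem 4.5

The lower bound is Lemma B.4 with the largest admissible $\ell$. The upper bound uses three known facts.

- **Algebraic girth [17].** For every prime power $\Delta$ and odd $\kappa\ge3$, there is a $\Delta$-regular bipartite graph on two copies of $\mathbb F_\Delta^\kappa$ with girth at least $\kappa+5$. Its adjacency is defined by quadratic equations.
- **Reed–Muller testing [18].** There is an absolute constant $\varepsilon_1>0$ with the following property. If $f:\mathbb F_2^m\to\mathbb F_2$ has relative distance $\delta$ from the polynomials of degree at most $a<m$, then its sum over a uniformly random $(a+1)$-dimensional affine subspace is nonzero with probability at least $\min\{2^a\delta,\varepsilon_1\}$.
- **Reed–Muller duality.** On $\mathbb F_2^m$, polynomials of degree at most $r$ are orthogonal to those of degree at most $m-r-1$. A nonempty set on which all polynomials of degree at most $r$ sum to zero has at least $2^{r+1}$ elements.

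Fix a power of two $\Delta\ge\max\{4,2\rho\}$ and a large integer $r$. Take $\kappa=2^r+1$. In binary coordinates, the edge set of the graph is a common zero set $\mathcal E\subseteq\mathbb F_2^m$ of polynomials of degree at most 2, with $m=O_\rho(2^r)$.

For $z\subseteq\mathbb F_2^m$, let $\sigma(z)$ list the parities of $|z\cap L|$ over all affine subspaces $L$ of codimension $r$. Let $h(z)$ be $2^r$ times the fraction of odd entries. Singletons have $h=1$. Put $c=\min\{\varepsilon_1,1/4\}$.

**Claim.** *If $z\subseteq\mathcal E$ has even degrees and $\sigma(z)\ne0$, then $h(z)\ge c2^r$.*

Suppose $h(z)<c2^r$. Apply the testing theorem to the indicator of $z$, with $a=m-r-1$. Together with duality, it gives a set $z'$ with $|z'|<2^{r-1}$ on which every polynomial of degree at most $r$ has the same sum as on $z$.

Let $Q$ be a defining polynomial of $\mathcal E$. Whenever $\deg P\le r-2$, the product $QP$ sums to zero on $z$, and hence on $z'$. The size bound forces $z'\cap\{Q=1\}$ to be empty. Thus $z'\subseteq\mathcal E$.

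Next, every polynomial of degree at most $r$ in the coordinates of one endpoint sums to zero on $z$, because $z$ has even degrees. It therefore sums to zero on the odd-degree vertices of $z'$ on that side. The size bound shows that there are no such vertices.

So $z'$ has even degrees and is smaller than the girth, which makes it empty. Indicators of codimension-$r$ affine subspaces have degree $r$. Hence $\sigma(z)=0$, proving the claim.

**The cascade.** Form the cover of one component of the graph. Identify vertices $x,x'$ that lie over the same base vertex and satisfy $\sigma(x)=\sigma(x')$. Since $\sigma$ is linear, the quotient is still $\Delta$-regular. The value $\sigma(x)$ is determined by at most $(m+1)^r$ monomial sums, so the number $n$ of vertices satisfies

$$
\log_2n\le m+(m+1)^r=2^{O_\rho(r^2)}.
$$

Put $\theta=r2^{-r}/c$, which is at most 1 for large $r$. Tensor products over the coordinates of $\sigma$, as in B.4 but without signs, give unit vectors with $\langle u_x,u_y\rangle=e^{-\theta h(x+y)}$. For each edge of the quotient, take the unit child

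$$
w_{(j,x)}=\frac{u_x-u_{x+\mathbf e_j}}{\sqrt{2(1-e^{-\theta})}}.
$$

**Coherence.** For distinct edges $(j,x)$ and $(j',x')$, put $z=x+x'$ and write

$$
h(z+\mathbf e_j)=h(z)+\alpha,\qquad h(z+\mathbf e_{j'})=h(z)+\beta,
$$

$$
h(z+\mathbf e_j+\mathbf e_{j'})=h(z)+\alpha+\beta+\delta.
$$

Here $|\alpha|,|\beta|\le1$ and $|\delta|\le2$. The inner product of the two children is

$$
e^{-\theta h(z)}\,\frac{(1-e^{-\theta\alpha})(1-e^{-\theta\beta})+e^{-\theta(\alpha+\beta)}(e^{-\theta\delta}-1)}{2(1-e^{-\theta})}
=O\big(e^{-\theta h(z)}(\theta+|\delta|)\big).
$$

If $j\ne j'$, only subspaces containing both points contribute to $\delta$. These form a fraction at most $2^{-2r}$, so $|\delta|\le2^{1-r}$ and the inner product is $O(\theta)$.

If $j=j'$, then $z$ has even degrees and $\sigma(z)\ne0$. The claim bounds the inner product by $O(e^{-r})$.

The coherence is therefore $O(r2^{-r})$. Choosing $r=O(\log(1/\mu))$ makes it at most $\mu$ and gives the stated width. ∎
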